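\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,esint,dsfont}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{recalledthm}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ch}{\mathfrak{C}}
\newcommand{\Ph}{\mathfrak{P}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\one}{\mathds{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
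\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Sharp Cheeger Bounds for Real and Complex Phase Retrieval]{Sharp Cheeger Bounds for Real and Complex Phase Retrieval in Reproducing Kernel Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
F\"uhr and Getter compared the local stability constant $C(F)$ of phase retrieval in a reproducing kernel Hilbert space with a kernel Cheeger constant $\Ch_F$. Their lower bound holds over both scalar fields, their upper bound only over the reals. We find the optimal bounds in the real case; in particular, $\Ch_F^{-1}-1\le C(F)^2\le \Ch_F^{-1}$. The same bounds hold in every complex space once cuts are replaced by unimodular multipliers. We then prove a complex upper bound in terms of $\Ch_F$ itself: in a class of holomorphic spaces that includes those of the Gabor and Cauchy wavelet transforms, $C(F)\lesssim \Ch_F^{-1}$ under a doubling condition on $|F|$. The exponent is optimal. For the Gabor transform, in any dimension, it suffices that the zeros of $F$ have bounded local density. Some such hypothesis is necessary: we construct a dense set of Gabor transforms with $\Ch_F>0$ and $C(F)=\infty$.
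\end{abstract}
\maketitle

\noindent{\small\textbf{Keywords:} Phase Retrieval; Reproducing Kernel Hilbert Spaces; Cheeger Inequality; Fock Space; Bergman Space}

\noindent{\small\textbf{2020 Mathematics Subject Classification:} 42C15; 46E22; 30H20; 94A12}

\section{Introduction}

Many detectors in optics and acoustics register the size of a wave but not its phase. Recovering the wave from such data is the \emph{phase retrieval} problem. As data are never exact, one needs to know how strongly the recovery can amplify errors, and which features of the signal are responsible for this.

We work in the framework of \cite{FG}. Let $\F\in\{\R,\C\}$ and $\T:=\{\alpha\in\F:|\alpha|=1\}$. Let $(X,\Sigma,\mu)$ be a $\sigma$-finite measure space, and let $\Hcal$ be a reproducing kernel Hilbert space (RKHS) over $\F$ that is isometrically contained in $L^2(X)$. We write $K$ for the orthogonal projection onto $\Hcal$, and put $K^\perp:=\mathrm{id}-K$ and
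\[
d(F,G):=\inf_{\alpha\in\T}\norm{F-\alpha G}_2 .
\]
The \emph{local stability constant} $C(F)\in[1,\infty]$ of $0\ne F\in\Hcal$ is the least constant with
\[
d(F,G)\le C(F)\,\norm{|F|-|G|}_2\qquad\text{for all }G\in\Hcal .
\]
For discrete and continuous frames in infinite dimensions, $C(F)$ is never bounded uniformly in $F$ \cite{CCD,AG}. The task is therefore to describe its dependence on the signal.

Let $P_S$ denote multiplication by $\one_S$. The \emph{kernel Cheeger constant} of \cite{FG} is
\[
\Ch_F:=\inf_{S\in\Sigma}\frac{\norm{[K,P_S]F}_2^2}{\norm{P_SF}_2^2\wedge\norm{P_{S^c}F}_2^2}\in[0,1].
\]
Here $a\wedge b=\min\{a,b\}$, sets with vanishing denominator are excluded, and $\Ch_F:=1$ if no set remains. Note that $[K,P_S]F=-K^\perp P_SF$.

\begin{recalledthm}[F\"uhr--Getter {\cite[Theorems 3.6 and 3.10]{FG}}]
Let $0\ne F\in\Hcal$.
\begin{itemize}
\item If $F$ is determined by $|F|$ up to a factor in $\T$, then $C(F)\ge (\Ch_F^{-1}-1)^{1/2}$.
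\item If $\F=\R$, then $C(F)\le 2(\Ch_F^{-1}-1)^{1/2}+1$.
\end{itemize}
\end{recalledthm}

Over the reals, these bounds are asymptotically a factor of two apart. Over the complex numbers, the theorem does not say whether $\Ch_F>0$ implies stability at all. The following standard examples are complex.

\begin{example}[Gabor and Cauchy wavelet transforms]\label{ex:spaces}
The \emph{Fock space} consists of the entire functions on $\C^n$ that are square integrable for the weight $\pi^{-n}e^{-|z|^2}$. The \emph{Bergman space} with parameter $\beta>-1$ consists of the holomorphic functions on the unit disc that are square integrable for the weight $(1-|z|^2)^\beta$. Up to a change of variables and a zero-free factor, the former is the range of the short-time Fourier transform with Gaussian window, and the latter is the image of the analytic signals under a Cauchy wavelet transform; cf.\ \cite{ADGY,MW}. These identifications preserve $C(F)$ and $\Ch_F$. In both spaces, $|F|$ always determines $F$ up to a constant phase.
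\end{example}

The closest earlier work is the following.
\begin{itemize}
\item Building on \cite{ADGY}, Grohs and Rathmair \cite{GR1,GR2} bounded the stability constant of Gabor phase retrieval by a reciprocal Cheeger constant. They measure the data in a weighted Sobolev norm, so their results do not bound $C(F)$. See \cite{GR3,Rat} for estimates in further metrics.
\item Cheng, Daubechies, Dym and Lu \cite{CDDL} treat measurement schemes that are assumed to consist of uniformly stable finite-dimensional pieces. They obtain the power $-1/2$ of a graph Cheeger constant over $\R$ and the power $-1$ over $\C$, and show that this difference is genuine. We follow their local-to-global strategy in Section~\ref{sec:hol}. Our local problems are infinite-dimensional, and the local estimate is the main thing to be proved.
\item Bertolini, de Dios Pont, Pineau, Ramos and Taylor \cite{BDPRT} proved that $C(F)<\infty$ for polynomials $F$ in the Fock space; see also \cite{BR}. They also cover Hermite windows, which we do not. Their result does not relate $C(F)$ to connectivity.
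\item Alaifari, Pineau, Taylor and Wellershoff \cite{APTW} obtained dense sets of unstable signals from small and distant perturbations. We use perturbations of this kind in Section~\ref{sec:counter}, but have to keep the kernel Cheeger constant positive.
\end{itemize}

This paper makes three contributions.
\begin{itemize}
\item \textbf{Optimal bounds in every RKHS:} We extend $\Ch_F$ to a \emph{phase Cheeger constant} $\Ph_F$, with $\Ph_F=\Ch_F$ over $\R$ and $\Ph_F\le\Ch_F$ over $\C$. For all signals and both fields,
\[
\Ph_F^{-1}-1\le C(F)^2\le \Ph_F^{-1}.
\]
Theorem~\ref{thm:general} gives a slightly stronger statement in which both bounds are attained. It implies both parts of the theorem above.
\item \textbf{A complex upper bound by the kernel Cheeger constant:} For a class of holomorphic spaces containing Example~\ref{ex:spaces}, we prove
\[
C(F)\le C_1M_F^{\kappa}\,\Ch_F^{-1},
\]
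where $M_F$ is a doubling constant of $|F|$ (Theorem~\ref{thm:hol}). We also obtain two-sided bounds that involve only $|F|$. In the Fock space, $M_F$ is controlled by the local density of the zeros (Corollary~\ref{cor:fock}), and the power $\Ch_F^{-1}$ is optimal. For Cauchy wavelets we obtain a dense set of signals with $C(F)<\infty$ (Corollary~\ref{cor:bergman}).
\item \textbf{Failure of an unconditional complex upper bound:} In the Fock space on $\C$, the signals with $\Ch_F>0$ and $C(F)=\infty$ are dense. This remains true if cuts into any fixed finite number of pieces are allowed (Theorem~\ref{thm:counter}). Hence $\Ph_F$ cannot be replaced by $\Ch_F$ in the first result, and $M_F$ cannot be removed from the second.
\end{itemize}

\section{A Phase Cheeger Constant and Optimal Bounds in RKHSs}\label{sec:general}

In this section $\Hcal$ is arbitrary. All constants attached to $F$ are invariant under scaling, so we assume $\norm F_2=1$ whenever convenient.

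\begin{definition}
The \emph{phase Cheeger constant} of $0\neq F\in\Hcal$ is
\begin{equation}\label{eq:P}
\Ph_F:=\inf_u\frac{\norm{K^\perp(uF)}_2^2}{d(uF,F)^2},
\end{equation}
where $u:X\to\T$ is measurable with $d(uF,F)>0$. For $m\ge2$, let $\Ch_F^{(m)}$ be the same infimum over those $u$ that take at most $m$ values. Empty infima are set equal to $1$.
\end{definition}

The numerator in \eqref{eq:P} is the quadratic form behind the PhaseCut method of \cite{WdM}. It is at most the denominator, because $\T F\subset\Hcal$.

Suppose that $u$ equals $\alpha\ne1$ on $S$ and $1$ on $S^c$, and let $a=\norm{P_SF}_2^2\in(0,1)$. Then $d(uF,F)^2=2-2\sqrt{1-a(1-a)|\alpha-1|^2}$, so the quotient in \eqref{eq:P} equals
\[
\norm{K^\perp P_SF}_2^2\;\frac{1+\sqrt{1-a(1-a)|\alpha-1|^2}}{2a(1-a)} .
\]
This is smallest for $\alpha=-1$, where it is the quotient defining $\Ch_F$. Consequently,
\begin{equation}\label{eq:chain}
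\Ch_F=\Ch_F^{(2)}\ge\Ch_F^{(3)}\ge\dots\ge\Ph_F,\qquad\text{and}\qquad \Ph_F=\Ch_F\ \text{ if }\F=\R .
\end{equation}

For the upper bound we compare $G$ with $K(uF)$, as is done in \cite{FG} for $u=\pm1$. The gain comes from the orthogonality of the two resulting errors.

\begin{lemma}\label{lem:upper}
For all $G\in\Hcal$, we have $\Ph_F\,d(F,G)^2\le\norm{|F|-|G|}_2^2$.
\end{lemma}
\begin{proof}
Assume $\Ph_F>0$. Choose a measurable $u:X\to\T$ with $|uF-G|=\bigl||F|-|G|\bigr|$, and put $b=\norm{K^\perp(uF)}_2$ and $s=\norm{K(uF)-G}_2$. By Pythagoras,
\[
\norm{|F|-|G|}_2^2=b^2+s^2,\qquad d(F,K(uF))^2=d(F,uF)^2-b^2\le(\Ph_F^{-1}-1)\,b^2 .
\]
The triangle and Cauchy--Schwarz inequalities give
\[
d(F,G)\le(\Ph_F^{-1}-1)^{1/2}\,b+s\le\Ph_F^{-1/2}\,(b^2+s^2)^{1/2}.\qedhere
\]
\end{proof}

For the lower bound we optimize the test function in the plane spanned by $F$ and $K(uF)$.

\begin{lemma}\label{lem:lower}
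Let $\norm F_2=1$, and suppose that the quotient in \eqref{eq:P} has the value $c<1/2$ at $u$. Then $C(F)^{-2}\le1-\sqrt{1-2c}$. If $|\ip{uF,F}|\ge c$, then even $C(F)^{-2}\le c$.
\end{lemma}
\begin{proof}
After multiplying $u$ by a constant, $p:=\ip{uF,F}\in[0,1)$. Then $\norm{K^\perp(uF)}_2^2=2c(1-p)$. Hence $K(uF)=pF+qE$ with a unit vector $E\in\Hcal$ orthogonal to $F$ and
\[
q=\sqrt{(1-p)(1+p-2c)}>0 .
\]
For $s\ge1$, the unit vector $G_s=((s^2-1)F+2sE)/(s^2+1)$ satisfies $d(F,G_s)^2=4/(s^2+1)$. Since $\bigl||F|-|G_s|\bigr|\le|uF-G_s|$,
\[
C(F)^{-2}\le\frac{\norm{uF-G_s}_2^2}{d(F,G_s)^2}=\frac{(1-p)s^2-2qs+1+p}{2}.
\]
If $p\ge c$, we may take $s=q/(1-p)\ge1$, which gives the value $c\le1-\sqrt{1-2c}$. If $p<c$, we take $s=1$. This gives $1-q$, and $q^2=1-2c+p(2c-p)\ge1-2c$.
\end{proof}

\begin{theorem}\label{thm:general}
Let $\F=\R$ or $\F=\C$. Every $0\ne F\in\Hcal$ satisfies
\begin{equation}\label{eq:sharp}
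\Ph_F\le C(F)^{-2}\le1-\sqrt{(1-2\Ph_F)_+}\,.
\end{equation}
In particular, $\Ph_F^{-1}-1\le C(F)^2\le\Ph_F^{-1}$.

If $\F=\R$, these bounds hold with $\Ch_F$ in place of $\Ph_F$. For every prescribed value of $\Ch_F$ in $(0,1/2)$, each inequality in \eqref{eq:sharp} is an equality for some real $\Hcal$ and $F$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:upper} and~\ref{lem:lower}, together with $C(F)\ge1$, give \eqref{eq:sharp}. For $0<c\le1/2$,
\[
\frac1{1-\sqrt{1-2c}}=\frac{1+\sqrt{1-2c}}{2c}\ge\frac1c-1,
\]
while $1/c-1<1$ for $c>1/2$. This proves the second assertion, and the real case follows from \eqref{eq:chain}.

For the equality cases, let $0<\vartheta\le\pi/4$ and $0\le t\le1$, and let $\Hcal\subset\R^3$ be spanned by the orthonormal vectors
\[
F=(\cos\vartheta,\sin\vartheta,0),\qquad E=(t\sin\vartheta,-t\cos\vartheta,\sqrt{1-t^2}).
\]
Up to sign, the only competitor in \eqref{eq:P} is $uF=(\cos\vartheta,-\sin\vartheta,0)$. It gives $\ip{uF,F}=\cos2\vartheta$ and $\Ch_F=(1-t^2)\cos^2\vartheta$. Given $c\in(0,1/2)$ and $\vartheta$, choose $t$ so that $\Ch_F=c$.

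For $\vartheta=\pi/6$, the last part of Lemma~\ref{lem:lower} shows that $C(F)^{-2}=c$. For $\vartheta=\pi/4$ we have $t=\sqrt{1-2c}$, and $G=xF+yE$ satisfies
\begin{align*}
\norm{|F|-|G|}_2^2&=1+x^2+y^2-2\max\{|x|,t|y|\},\\
d(F,G)^2&=1+x^2+y^2-2|x|.
\end{align*}
Since $2|y|\le1+y^2$, the first quantity is at least $1-t$ times the second. So the right inequality in \eqref{eq:sharp} is an equality.
\end{proof}

We record one more lower bound for later use. Suppose that $\F=\C$ and $F\ne0$ a.e., and put
\[
\Rcal(H,F):=\norm{\re(H\overline F)/|F|}_2,\qquad H\in\Hcal .
\]
By dominated convergence, $t^{-1}\norm{|F+tH|-|F|}_2\to\Rcal(H,F)$ as $t\downarrow0$. Also $d(F,F+tH)\ge t\dist(H,\C F)$. If $C(F)<\infty$, it follows that
\begin{equation}\label{eq:lin}
\dist(H,\C F)\le C(F)\,\Rcal(H,F).
\end{equation}

\section{A Complex Upper Bound in Spaces of Holomorphic Functions}\label{sec:hol}

From now on $\F=\C$. Let $X\subset\C^n$ be a domain, let $\mu$ have a continuous density $w>0$, and let $\Hcal$ be the space of holomorphic functions in $L^2(\mu)$. We fix a $\frac12$-Lipschitz function $\rho:X\to(0,\infty)$ such that each ball $B_a^*:=B(a,\rho(a))$ is relatively compact in $X$. We assume the following conditions, with some $C_0\ge1$.
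\begin{description}
\item[Weight condition \textup{(W)}] For each $a\in X$ there is a holomorphic function $\omega_a$ on $B_a^*$ with $C_0^{-1}w\le|\omega_a|^2\le C_0w$.
\item[$\bar\partial$-estimate \textup{(D)}] Every smooth $f\in L^2(\mu)$ satisfies $\norm{K^\perp f}_2\le C_0\norm{\rho\,\bar\partial f}_2$.
\end{description}
In this section, the constants implicit in $\lesssim$ depend only on $n$ and $C_0$.

\begin{remark}
Both spaces of Example~\ref{ex:spaces} satisfy (W) and (D). To verify (D), it suffices to solve $\bar\partial s=\bar\partial f$ with $\norm s_2\le C_0\norm{\rho\,\bar\partial f}_2$, since then $f-s\in\Hcal$.

For the Fock space take $\rho=1$ and $\omega_a(z)=\pi^{-n/2}e^{-z\cdot\bar a+|a|^2/2}$. The required solution is given by H\"ormander's theorem \cite{Hor}.

For the Bergman space take $\rho(a)=(1-|a|)/2$ and $\omega_a=w(a)^{1/2}$. Berndtsson's theorem \cite{Ber} says, for the disc, the following. If $\varphi,\psi$ are subharmonic with $|\psi_z|^2\le\psi_{z\bar z}$, and $0<\delta<1$, then $s_{\bar z}=g$ has a solution with $\int|s|^2e^{\delta\psi-\varphi}\le C_\delta\int|g|^2\psi_{z\bar z}^{-1}e^{\delta\psi-\varphi}$. Apply it with $\psi=-\log(1-|z|^2)$, $\delta>-\beta$ and $\varphi=(\beta+\delta)\psi$.
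\end{remark}

\begin{definition}
The \emph{doubling constant} of $0\ne F\in\Hcal$ is
\[
M_F:=\sup_{a\in X}\ \inf_q\ \frac{\sup_{B(a,\rho(a))}|e^{-q}F|\sqrt w}{\sup_{B(a,\rho(a)/2)}|e^{-q}F|\sqrt w}\in[1,\infty],
\]
where $q$ runs through the holomorphic polynomials of degree at most two.
\end{definition}

This constant depends only on $|F|$. Because of the factor $e^{-q}$, it can be finite even if $|F|\sqrt w$ decays like a Gaussian.

Our first aim is a local estimate: if $|F+H|$ is close to $|F|$ in $L^2$ on a ball, then $H$ is close to a multiple of $F$ on a smaller ball. No doubling assumption may be made on $H$. We write $\nabla=(\partial_{z_1},\dots,\partial_{z_n})$. In the next two lemmas, integrals refer to Lebesgue measure.

\begin{lemma}\label{lem:point}
Let $g$ be holomorphic on $B=B(a,2\delta)$ with bounded gradient, and let $E=|1+e^g|-|e^g|$. Then
\[
|\nabla g(a)|\lesssim\Bigl(\delta^{-1}+\sup_B|\nabla g|\Bigr)\fint_B|E| .
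\]
\end{lemma}
\begin{proof}
Put $s=(\delta^{-1}+20\sup_B|\nabla g|)^{-1}\le\delta$. We claim that
\begin{equation}\label{eq:point}
s\,|\nabla g(b)|\lesssim\fint_{B(b,s)}|E|\qquad\text{for }b\in B(a,\delta).
\end{equation}
Since $|\nabla g|$ is subharmonic, averaging \eqref{eq:point} over $b$ proves the lemma.

Let $x=|e^{g(b)}|$ and $y=|1+e^{g(b)}|$, so that $|x-y|\le1\le x+y$. On $B(b,s)$ we have $|g-g(b)|\le1/20$, hence $|e^g-e^{g(b)}|\le x/19$.

If $x\wedge y\le1/4$, then $|E(b)|\ge1/2$ and $x\le5/4$. Thus $|E|\ge1/4$ on $B(b,s)$, and \eqref{eq:point} holds because its left side is at most $1/20$.

Otherwise $x/5\le y\le5x$, and both $|e^g|$ and $|1+e^g|$ are at least $x/10$ on $B(b,s)$. There, $L=\log(1+e^{-g})$ has a holomorphic branch, with
\[
|\re L|\le10|E|/x,\qquad\nabla L=-\nabla g/(1+e^g).
\]
The interior gradient estimate for the harmonic function $\re L$ now gives
\[
s|\nabla g(b)|=ys|\nabla L(b)|\lesssim y\fint_{B(b,s)}|\re L|\lesssim\fint_{B(b,s)}|E|.\qedhere
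\]
\end{proof}

We use the minimum modulus theorem in the following form; it is \cite[Ch.~I, Theorem~11]{Lev} with $R=4$ and $\eta=1/80$. If $\phi$ is holomorphic near $\{\zeta\in\C:|\zeta|\le22\}$, $|\phi|\le T$ and $\phi(0)\ne0$, then
\begin{equation}\label{eq:minmod}
|\phi(\zeta)|\ge|\phi(0)|^9\,T^{-8}
\end{equation}
for $|\zeta|<4$, outside a family of discs whose radii add up to at most $1/5$.

\begin{lemma}\label{lem:local}
There is an integer $A=A(n)\ge1$ with the following property. Let $T\ge2$, and let $f,H$ be holomorphic and bounded by $T$ on $B(0,32)$, with $\sup_{B(0,1)}|f|=\sup_{B(0,1)}|H|=1$. Let $F=e^qf$, where $q$ is any polynomial of degree at most two. Then
\[
\inf_{c\in\C}\ \sup_{B(0,1)}|H-cF|\le T^A\varepsilon,\qquad\text{where }\varepsilon:=\norm{|F+H|-|F|}_{L^2(B(0,7))}.
\]
\end{lemma}
\begin{proof}
If $\varepsilon\ge T^{-A}$, take $c=0$. So assume $\varepsilon<T^{-A}$, with $A$ to be chosen large.

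\emph{Step 1: circles on which $f$ and $H$ are not small.}
Choose $z_1,z_2$ in the closed unit ball with $|f(z_1)|=|H(z_2)|=1$. On a complex line through both points, apply \eqref{eq:minmod} to $f$ around $z_1$ and to $H$ around $z_2$. The exceptional discs do not cover the unit disc around $z_1$. Hence there is $z_0$ with $|z_0|\le2$ and $|f(z_0)|,|H(z_0)|\ge T^{-8}$.

Now apply \eqref{eq:minmod} around $z_0$ on each complex line $\ell$ through $z_0$. The circles around $z_0$ that meet an exceptional disc have radii in a set of measure at most $4/5$. So there is a circle $\Gamma_\ell\subset\ell$ around $z_0$, with radius in $(3,4)$, on which
\[
|f|,|H|\ge\tau:=T^{-80}.
\]
The discs $\Delta_\ell\subset\ell$ bounded by these circles cover $B(z_0,3)\supset B(0,1)$. Let $\Gamma=\bigcup_\ell\Gamma_\ell$.

\emph{Step 2: the logarithmic gradient of $F/H$ is small on $\Gamma$.}
Let $\delta=\tau/(4T)$, and let $U$ be the $2\delta$-neighborhood of $\Gamma$. Then $U\subset B(z_0,5)\subset B(0,7)$. By Cauchy's estimate, $|\nabla f|,|\nabla H|\le T$ on $B(0,7)$. On $U$ we therefore have $|f|,|H|\ge\tau/2$ and $|\nabla f/f-\nabla H/H|\le\delta^{-1}$. Put
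\[
\gamma:=\nabla\log(F/H)=\nabla q+\frac{\nabla f}f-\frac{\nabla H}H,\qquad\Lambda:=\sup_\Gamma|\gamma|<\infty .
\]
The maximum principle on the discs $\Delta_\ell$ gives $|\nabla q|\le\Lambda+\delta^{-1}$ on $B(z_0,3)$. As $\nabla q$ is affine, $|\nabla q|\le3(\Lambda+\delta^{-1})$ on $B(z_0,6)$. Hence $|\gamma|\le4(\Lambda+\delta^{-1})$ on $U$.

For $a\in\Gamma$, apply Lemma~\ref{lem:point} to a branch $g$ of $\log(F/H)$ on $B(a,2\delta)$. Here $|H|E=|F+H|-|F|$, so the Cauchy--Schwarz inequality yields
\[
\Lambda\lesssim(\Lambda+\delta^{-1})\,\tau^{-1}\delta^{-n}\varepsilon .
\]
Since $T\ge2$, this means $\Lambda\le T^{A_1}(\Lambda+1)\varepsilon$ for some $A_1=A_1(n)$. If $A>A_1$, we can absorb $\Lambda$ and obtain $\Lambda\le2T^{A_1}\varepsilon\le1$.

\emph{Step 3: integration.}
Choose $c_\ell$ such that $c_\ell F/H=1$ at one point of $\Gamma_\ell$. Integrating $\gamma$ along the circle shows that $|c_\ell F/H-1|\lesssim\Lambda$ on $\Gamma_\ell$. By the maximum principle,
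\[
|H-c_\ell F|\le\varepsilon_1:=T^{A_2}\varepsilon\quad\text{on }\Delta_\ell,
\]
with $A_2=A_2(n)$. For large $A$ we have $\varepsilon_1\le\tau/2$. Let $c=H(z_0)/F(z_0)$. Evaluating at $z_0$ gives $|1-c_\ell/c|\le\varepsilon_1/\tau\le1/2$, and so $|1-c/c_\ell|\le2\varepsilon_1/\tau$. Since $|c_\ell F|\le2T$ on $\Delta_\ell$, we conclude that
\[
|H-cF|\le\varepsilon_1+4T\varepsilon_1/\tau\le T^A\varepsilon
\]
on every $\Delta_\ell$, provided that $A$ is large enough.
\end{proof}

The loss $T^A$ involves a high power of the growth of $H$. Passing to smaller balls reduces this power to one, which will allow us to sum the local estimates. With $A$ as in Lemma~\ref{lem:local}, we fix
\[
R:=32^A,\qquad r:=\frac1{2R},\qquad\kappa:=5A,\qquad B_a:=B(a,r\rho(a)).
\]
We write $\norm\cdot_B$ for the norm of $L^2(B,\mu)$.

\begin{proposition}\label{prop:local}
Let $0\neq F\in\Hcal$ with $M_F<\infty$. For all $H\in\Hcal$ and $a\in X$,
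\[
\norm H_{B_a}\ \inf_{c\in\C}\norm{H-cF}_{B_a}\lesssim M_F^\kappa\,\norm H_{B_a^*}\,\norm{|F+H|-|F|}_{B_a^*}.
\]
\end{proposition}
\begin{proof}
Assume $H\ne0$. Multiply $F$ and $H$ by $\omega_a$, and change variables so that $B_a=B(0,1)$ and $B_a^*=B(0,2R)$. By (W), it suffices to prove the estimate for Lebesgue measure.

For holomorphic $\phi\neq0$ put $\mm_\phi(t)=\sup_{B(0,t)}|\phi|$. By the three circles theorem on lines through $0$, $\log\mm_\phi(t)$ is a convex function of $\log t$. By the definition of $M_F$, we can write $F=e^qf$ with $\mm_f(2R)\le2C_0M_F\,\mm_f(R)$. Convexity gives
\[
\frac{\mm_f(32)}{\mm_f(1)}\le(2C_0M_F)^5,\qquad\Bigl(\frac{\mm_H(32)}{\mm_H(1)}\Bigr)^A\le\frac{\mm_H(R)}{\mm_H(1)} .
\]
Apply Lemma~\ref{lem:local} to $F/\mm_H(1)$ and $H/\mm_H(1)$, with $T=(2C_0M_F)^5\,\mm_H(32)/\mm_H(1)$. The normalization of $f$ is achieved by changing the constant term of $q$. We obtain
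\[
\mm_H(1)\,\inf_c\sup_{B(0,1)}|H-cF|\lesssim M_F^{\kappa}\,\mm_H(R)\,\norm{|F+H|-|F|}_{L^2(B(0,7))}.
\]
Finally, $\mm_H(R)\lesssim\norm H_{L^2(B(0,2R))}$ by the mean value property.
\end{proof}

We now pass from local to global estimates. Fix a maximal family of points $a_j\in X$ for which the balls $B(a_j,r\rho(a_j)/10)$ are disjoint, and write $B_j=B_{a_j}$ and $B_j^*=B_{a_j}^*$. As $\rho$ is $\frac12$-Lipschitz, the balls $B(a_j,r\rho(a_j)/2)$ cover $X$, and a comparison of volumes gives $\sum_j\one_{B_j^*}\lesssim1$. Hence there is a smooth, locally finite partition of unity $(\chi_j)$ with $\chi_j\geq0$ supported in $B_j$ and $\rho|\bar\partial\chi_j|\lesssim1$.

With $\dd\nu=|F|^2\dd\mu$, we define the \emph{phaseless Cheeger constant}
\[
\hh_F:=\inf_{S:\ \nu(S),\,\nu(S^c)>0}\ \frac{\sum_j\bigl(\nu(B_j\cap S)\wedge\nu(B_j\setminus S)\bigr)}{\nu(S)\wedge\nu(S^c)} .
\]

\begin{lemma}\label{lem:compare}
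Every $0\ne F\in\Hcal$ satisfies $\Ch_F\lesssim\hh_F\lesssim1$.
\end{lemma}
\begin{proof}
The second bound follows from the bounded overlap. For the first, fix $S$ and choose $c_j\in\{0,1\}$ with
\[
\int_{B_j}|c_j-\one_S|^2\dd\nu=\nu(B_j\cap S)\wedge\nu(B_j\setminus S).
\]
The smooth function $\theta=\sum_jc_j\chi_j$ satisfies
\[
\theta-\one_S=\sum_j(c_j-\one_S)\chi_j,\qquad\bar\partial\theta=\sum_j(c_j-\one_S)\bar\partial\chi_j .
\]
By (D) and the bounded overlap,
\[
\norm{K^\perp P_SF}_2^2\lesssim\norm{(\theta-\one_S)F}_2^2+\norm{\rho F\bar\partial\theta}_2^2\lesssim\sum_j\int_{B_j}|c_j-\one_S|^2\dd\nu.\qedhere
\]
\end{proof}

The next lemma is a version of the classical level set proof of Cheeger's inequality.

\begin{lemma}\label{lem:glue}
For $0\ne F\in\Hcal$ and $H\in\Hcal$,
\[
\hh_F\dist(H,\C F)^2\le4\sum_j\norm H_{B_j}\inf_{c\in\C}\norm{H-cF}_{B_j}.
\]
\end{lemma}
\begin{proof}
Let $\theta\in L^2(\nu)$ be real. Let $t_*$ be a $\nu$-median of $\theta$, and $t_j$ its $\nu$-mean on $B_j$. The function $J(t)=t|t|$ satisfies
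\[
\tfrac12|s-t|^2\le|J(s)-J(t)|\le|s-t|\,(|s|+|t|).
\]
With $S_t=\{J(\theta)>t\}$, the layer cake formula gives
\begin{align*}
\frac{\hh_F}2\int|\theta-t_*|^2\dd\nu
&\le\hh_F\int|J(\theta)-J(t_*)|\dd\nu=\hh_F\int_\R\nu(S_t)\wedge\nu(S_t^c)\dd t\\
&\le\sum_j\int_\R\nu(B_j\cap S_t)\wedge\nu(B_j\setminus S_t)\dd t\\
&\le\sum_j\int_{B_j}|J(\theta)-J(t_j)|\dd\nu\\
&\le2\sum_j\norm\theta_{L^2(B_j,\nu)}\norm{\theta-t_j}_{L^2(B_j,\nu)} .
\end{align*}
Apply this to the real and imaginary parts of $H/F$, add the two estimates, and use the Cauchy--Schwarz inequality in $\R^2$.
\end{proof}

We can now prove the complex upper bound.

\begin{theorem}\label{thm:hol}
Assume \textup{(W)} and \textup{(D)}. There are constants $\kappa=\kappa(n)$ and $C_1=C_1(n,C_0)$ such that every $0\ne F\in\Hcal$ satisfies
\[
\sqrt{\Ch_F^{-1}-1}\le C(F)\le C_1M_F^\kappa\,\Ch_F^{-1}
\]
and
\[
C_1^{-1}\,\hh_F^{-1/2}\le C(F)\le C_1M_F^\kappa\,\hh_F^{-1}.
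\]
In particular, if $M_F<\infty$, then the conditions $C(F)<\infty$, $\Ch_F>0$ and $\hh_F>0$ are equivalent.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:general} and \eqref{eq:chain} give $C(F)^2\ge\max\{1,\Ch_F^{-1}-1\}\ge\frac12\Ch_F^{-1}$. In view of Lemma~\ref{lem:compare}, it remains to prove $C(F)\lesssim M_F^\kappa\hh_F^{-1}$ when $M_F<\infty$ and $\hh_F>0$.

Let $\norm F_2=1$, $G\in\Hcal$ and $\varepsilon=\norm{|F|-|G|}_2$. After multiplying $G$ by a unimodular constant, $H=G-F$ satisfies $\norm H_2=d(F,G)$. Since $\hh_F\lesssim1\le M_F$, we may assume $\norm H_2>2\varepsilon$. For every $c\in\C$,
\[
d(F,G)\le\norm{G-cF}_2+\bigl||c|-1\bigr|\le2\norm{G-cF}_2+\varepsilon,
\]
and therefore $\norm H_2\le4\dist(H,\C F)$. Lemma~\ref{lem:glue} and Proposition~\ref{prop:local} yield
\[
\hh_F\norm H_2^2\lesssim M_F^\kappa\sum_j\norm H_{B_j^*}\norm{|G|-|F|}_{B_j^*}\lesssim M_F^\kappa\norm H_2\,\varepsilon .
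\]
The last step uses the Cauchy--Schwarz inequality and the bounded overlap. Dividing by $\hh_F\norm H_2$ finishes the proof.
\end{proof}

For $F$ in the Fock space, let $N_F$ be the supremum over $a\in\C^n$ of the $(2n-2)$-dimensional volume of the zero set of $F$ in $B(a,1)$, counted with multiplicity. For $n=1$, this is the largest number of zeros in a unit disc.

\begin{corollary}\label{cor:fock}
There is a constant $C_n$ such that every $F\ne0$ in the Fock space on $\C^n$ satisfies
\[
C(F)\le e^{C_n(1+N_F)}\,\Ch_F^{-1}.
\]
For $n=1$, there are zero-free signals with arbitrarily small $\Ch_F>0$ and $C(F)\ge\pi^{-1}\Ch_F^{-1}$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:hol} with Propositions~\ref{prop:zeros} and~\ref{prop:squeezed} in the appendix.
\end{proof}

Thus the real-case bound $C(F)\lesssim\Ch_F^{-1/2}$ fails over $\C$ even for zero-free Gabor transforms. We do not claim that the dependence on $M_F$ or $N_F$ is optimal.

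To verify that a Cheeger constant is positive, we will use the fact that nearly perfect cuts must leave every compact set.

\begin{lemma}\label{lem:escape}
Let $\norm F_2=1$ and $\Ch_F^{(m)}=0$ for some finite $m$. Then there are functions $v_k$, each with at most $m$ values, and $\Phi_k\in\Hcal$ such that
\[
\norm{v_kF}_2=1,\qquad\norm{v_kF-\Phi_k}_2\to0,\qquad\Phi_k\to0\ \text{locally uniformly}.
\]
If $m=2$, the $v_k$ can be chosen real.
\end{lemma}
\begin{proof}
Take a minimizing sequence $u_k$ with $\ip{u_kF,F}\ge0$; if $m=2$, take it with values $\pm1$. Put
\[
t_k=\norm{(u_k-1)F}_2=d(u_kF,F)\in(0,\sqrt2],\quad v_k=\frac{u_k-1}{t_k},\quad\Phi_k=K(v_kF).
\]
The first two assertions hold, and $\ip{\Phi_k,F}=-t_k/2$. Along a subsequence, $t_k\to t$, and $\Phi_k\to\Phi$ weakly and hence locally uniformly. We may also assume that $v_kF\to\Phi$ a.e.\ and that the $m$ values of $v_k$ converge on the Riemann sphere. Then $\Phi/F$ lies a.e.\ in a finite set. A holomorphic function that vanishes on a set of positive measure is zero, so $\Phi=cF$, and necessarily $c=-t/2$. Thus $u_k\to1-t^2/2\in[0,1]$ a.e. Since $|u_k|=1$, we get $t=0$ and $\Phi=0$.
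\end{proof}

\begin{corollary}\label{cor:bergman}
In the Bergman space with parameter $\beta>-1$, we have $C(F)<\infty$ for every $F$ that is holomorphic near the closed unit disc and has no zeros on the unit circle. These functions are dense.
\end{corollary}
\begin{proof}
Density follows by perturbing polynomials. Let $F$ be as stated, with $\norm F_2=1$. Since $|F|$ is bounded, and bounded below outside a compact set, the choice $q=0$ shows that $M_F<\infty$. By Theorem~\ref{thm:hol}, it remains to exclude $\Ch_F=0$.

In that case, take real $v_k$ and $\Phi_k$ from Lemma~\ref{lem:escape}. The Hermite interpolation polynomials of $\Phi_k$ at the finitely many zeros of $F$ in the disc tend to $0$. After subtracting them, $\Phi_k=\Psi_kF$ with $\Psi_k\in\Hcal$, and $\Psi_k\to0$ locally uniformly by the maximum principle. As $v_k$ is real, $\norm{F\im\Psi_k}_2\to0$, and hence $\norm{\im\Psi_k}_2\to0$. The weight is radial, so
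\[
\norm{\Psi_k-\Psi_k(0)}_2^2=2\norm{\im(\Psi_k-\Psi_k(0))}_2^2\to0 .
\]
This contradicts $\norm{\Psi_kF}_2\to1$.
\end{proof}

\section{Unstable Signals with Positive Kernel Cheeger Constant}\label{sec:counter}

In this section $\Hcal$ is the Fock space on $\C$, and $z=x+iy$. The construction rests on Runge's theorem: outside a set of small area, the modulus and the phase of a holomorphic function can be prescribed independently. We use the modulus to keep the Cheeger constants positive, and the phase to make the right side of \eqref{eq:lin} small.

Write $|\Phi|_*(z)=|\Phi(z)|e^{-|z|^2/2}$, so that $\pi\norm\Phi_2^2=\int_\C|\Phi|_*^2$. The letter $Q$ always denotes a unit square of the integer lattice. For $\lambda>0$ put
\[
\sigma_\lambda(\Phi,Q):=\sup_{s\in\R}\ \operatorname{area}\{z\in Q:s<\log|\Phi|_*(z)<s+\lambda\}.
\]
We call $\Phi$ \emph{non-flat at infinity} if $\sigma_1(\Phi,Q)\to0$ as $Q\to\infty$. Since $\sigma_\lambda\le(\lambda+1)\sigma_1$, the same then holds for every $\lambda$.

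\begin{lemma}\label{lem:nonflat}
If $0\ne F\in\Hcal$ is non-flat at infinity, then $\Ch_F^{(m)}>0$ for every finite $m$.
\end{lemma}
\begin{proof}
Suppose not. Normalize $F$, take $v_k,\Phi_k$ from Lemma~\ref{lem:escape}, and put $f_k=v_kF$. Then $\ip{f_k,\Phi_k}\to1$. Let $s_{k,Q}=\sup_Q|\Phi_k|_*$. By (W) and the mean value property, $\sum_Qs_{k,Q}^2\le C$ independently of $k$. Moreover, $s_{k,Q}\to0$ for each fixed $Q$.

Fix $0<\eta<1$ and let $\lambda=2\log(1/\eta)$. At points of $Q$ where $|f_k|_*\le\eta s_{k,Q}$ or $|f_k|_*\ge s_{k,Q}/\eta$, we have
\[
|f_k|_*|\Phi_k|_*\le\eta\,(s_{k,Q}^2+|f_k|_*^2).
\]
The rest of $Q$ has area at most $m\,\sigma_\lambda(F,Q)$, because $v_k$ takes at most $m$ values. On it, $|f_k|_*|\Phi_k|_*\le s_{k,Q}^2/\eta$. Hence
\[
\pi|\ip{f_k,\Phi_k}|\le(C+\pi)\eta+\frac m\eta\sum_Qs_{k,Q}^2\,\sigma_\lambda(F,Q).
\]
The last sum tends to $0$ as $k\to\infty$, since $\sigma_\lambda(F,Q)\to0$ as $Q\to\infty$. For small $\eta$ this is a contradiction.
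\end{proof}

An \emph{exponential polynomial} is a finite linear combination of functions $z^je^{cz}$. Such functions belong to $\Hcal$.

\begin{lemma}\label{lem:exp}
Let $E\ne0$ be an exponential polynomial, and let $b_a=\sup_{|\zeta|\le1}|E(a+\zeta)|$. For every bounded set $B\subset\C$ and $\varepsilon>0$, there is $L$ such that, for all $a\in\C$,
\[
\bigl|\log|E(a+\zeta)|-\log b_a\bigr|\le L
\]
for $\zeta\in B$ outside a set of area at most $\varepsilon$. Moreover, $E$ is non-flat at infinity.
\end{lemma}
\begin{proof}
The translates of $E$ span a finite-dimensional space, and the functions $E(a+\cdot)/b_a$ lie on a unit sphere of this space. So they are uniformly bounded on $B$, and every sequence of them has a subsequence converging locally uniformly to a nonzero entire function. It follows that the area of $\{\zeta\in B:|E(a+\zeta)|<sb_a\}$ tends to $0$ as $s\to0$, uniformly in $a$. This proves the first claim.

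Apply it to a unit square $B$. The part of $Q$ on which $|z|^2/2$ lies in a given interval of length $2L+1$ has area $O((2L+1)/\dist(0,Q))$. Hence $\limsup_{Q\to\infty}\sigma_1(E,Q)\le\varepsilon$.
\end{proof}

For $c\in\R$, let $e_c(z)=e^{cz-c^2/2}$. This is a unit vector with $|e_c|_*(z)=e^{-|z-c|^2/2}$, and $e_c\to0$ weakly as $c\to\infty$. The next lemma provides the building block.

\begin{lemma}\label{lem:block}
For every $\varepsilon>0$ there are $c\in\mathbb N$ and an exponential polynomial $f\ne0$ such that
\[
\Rcal(e_c,f)<\varepsilon,\qquad\norm{e_c\one_{\{x<0\}}}_2<\varepsilon,\qquad\sigma_3(f,Q)<\varepsilon\ \text{ for all }Q\subset\{x\ge0\}.
\]
\end{lemma}
\begin{proof}
Choose an integer $c>8/\varepsilon$ so large that the part of $e_c$ outside the strip $\{0<x<2c\}$ has norm less than $\varepsilon/2$. The function $g(z)=ie^{-c\bar z}$ has period $2\pi i$. On the strip we can therefore write $g(z)=\tilde g(e^{-z})$, with $\tilde g$ continuous and zero-free on the annulus $e^{-2c}\le|\zeta|\le1$.

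Let $0<\eta<1/4$. Choose finitely many disjoint closed discs in the open annulus that fill it up to a set of area at most $\eta e^{-4c}$. Take them so small that, on each, $\tilde g$ agrees with a constant up to relative error $\eta/2$. Together with $\{|\zeta|\le e^{-2c}\}$, they form a compact set with connected complement. Runge's theorem gives a polynomial $P$ with $|P/\tilde g-1|\le\eta$ on the small discs and $|P-1|\le\eta$ on the central disc.

Let $f(z)=P(e^{-z})$. Then $|f-1|\le\eta$ for $x\ge2c$. In the strip, $|f/g-1|\le\eta$ outside a set $Z$ that meets each $Q$ in area at most $\eta$. Indeed, on each square in the strip, $z\mapsto e^{-z}$ is injective with Jacobian at least $e^{-4c}$.

Outside $Z$, the function $\log|f|_*$ is within $1/2$ of $-cx-|z|^2/2$ in the strip, and within $1/2$ of $-|z|^2/2$ for $x\ge2c$. In the respective regions, these two functions have $x$-derivative at most $-c$. Thus $\sigma_3(f,Q)\le4/c+\eta$ for all $Q\subset\{x\ge0\}$.

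Finally, $e_c\bar g=-ie^{-c^2/2}$ is purely imaginary. So $|\re(e_c\bar f)|/|f|$ is at most $2\eta|e_c|$ in the strip outside $Z$, and it is at most $|e_c|$ elsewhere. Hence $\Rcal(e_c,f)\le\varepsilon/2+2\eta+O(\sqrt\eta)$. It remains to choose $\eta$ small.
\end{proof}

We have no control of $f$ in the left half-plane. When inserting the block into a signal, we arrange that the signal dominates it where this matters.

\begin{lemma}\label{lem:step}
Let $E\ne0$ be an exponential polynomial and $0<\varepsilon<1$. There are an exponential polynomial $\widetilde E\ne0$ and a unit vector $H\in\Hcal$ such that
\begin{enumerate}
\item[(a)] $\|\widetilde E-E\|_2<\varepsilon$, $|\ip{H,\widetilde E}|<\varepsilon$ and $\Rcal(H,\widetilde E)<\varepsilon$;
\item[(b)] $\sigma_\lambda(\widetilde E,Q)\le\sigma_{\lambda+\varepsilon}(E,Q)+\varepsilon$ for all $Q$ and all $\lambda\in[1,2]$.
\end{enumerate}
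\end{lemma}
\begin{proof}
Take $c$ and $f$ from Lemma~\ref{lem:block} for $\varepsilon/4$. For a large integer $t$, and with $b_t$ as in Lemma~\ref{lem:exp}, put
\[
U(z)=b_t\,e^{t(z-t)}f(z-t),\qquad\widetilde E=E+U,\qquad H=e_{t+c}.
\]
Then
\begin{equation}\label{eq:shift}
|U|_*(t+\zeta)=b_te^{-t^2/2}|f|_*(\zeta),\qquad\frac UE(t+\zeta)=e^{t\zeta}f(\zeta)\,\frac{b_t}{E(t+\zeta)} .
\end{equation}
Let $t\to\infty$. By Lemma~\ref{lem:exp}, the quotient in \eqref{eq:shift} tends locally in measure to $\infty$ on $\{\re\zeta>0\}$ and to $0$ on $\{\re\zeta<0\}$.

Proof of (a): Since $b_t$ grows at most exponentially, $\norm U_2\to0$. Since $H\to0$ weakly, also $\ip{H,\widetilde E}\to0$. Next, $H(t+\zeta)$ is a positive multiple of $e^{t\zeta}e_c(\zeta)$, and $|H|_*(t+\zeta)=|e_c|_*(\zeta)$. Therefore $\Rcal(H,U)=\Rcal(e_c,f)$. On $\{\re\zeta>0\}$, we have $(\widetilde E/U)(t+\zeta)\to1$ locally in measure. Dominated convergence in the variable $\zeta$ gives
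\[
\limsup_{t\to\infty}\Rcal(H,\widetilde E)\le\Rcal(e_c,f)+\norm{e_c\one_{\{x<0\}}}_2<\varepsilon/2 .
\]

Proof of (b): Let $\eta=\varepsilon/4$. Split $Q$ into the set $Q_1$ where $|U|\le\eta|E|$, the set $Q_2$ where $|E|\le\eta|U|$, and the remainder $Q_3$. We bound the contribution of each part to $\sigma_\lambda(\widetilde E,Q)$.

On $Q_1$, $\log|\widetilde E|$ is within $\varepsilon/2$ of $\log|E|$. So $Q_1$ contributes at most $\sigma_{\lambda+\varepsilon}(E,Q)$.

In the same way, \eqref{eq:shift} shows that $Q_2$ contributes at most $\sigma_3(f,Q-t)$. By Lemmas~\ref{lem:exp} and~\ref{lem:block}, this is at most $\varepsilon/2$ unless $Q-t$ belongs to a finite family of squares in the left half-plane, which does not depend on $t$. For these squares, the area of $Q_2$ tends to $0$ as $t\to\infty$.

On $Q_3$ we have $\bigl|\log|U/E|\bigr|\le\log(1/\eta)$, where
\[
\log|U/E|=tx+\log|f(z-t)|-\log|E(z)|+\mathrm{const}.
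\]
Apply Lemma~\ref{lem:exp} to $f$ and $E$. Outside a subset of $Q$ of area $\varepsilon/4$, the two middle terms vary by an amount bounded independently of $Q$ and $t$. Hence $Q_3$ has area at most $\varepsilon/4+O(1/t)$, uniformly in $Q$. So (b) holds for large $t$.
\end{proof}

\begin{theorem}\label{thm:counter}
The Fock space on $\C$ contains a dense set of signals $F$ such that
\[
\Ch_F^{(m)}>0\quad\text{for every finite }m\ge2,\qquad\text{but}\qquad C(F)=\infty .
\]
In particular, these signals are phase retrievable and satisfy $\Ch_F>0=\Ph_F$.
\end{theorem}
\begin{proof}
Let $F_0$ be any nonzero polynomial. For $k\ge1$, let $F_k$ and $H_k$ be the result of applying Lemma~\ref{lem:step} to $F_{k-1}$ with a parameter $\varepsilon_k\le2^{-k}$. Norm convergence implies pointwise convergence, so $\Rcal(H_k,\cdot)$ is continuous on $\Hcal\setminus\{0\}$ by dominated convergence. Hence
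\[
\{\Phi\in\Hcal\setminus\{0\}:|\ip{H_k,\Phi}|<\varepsilon_k,\ \Rcal(H_k,\Phi)<\varepsilon_k\}
\]
is an open neighborhood of $F_k$. We choose the parameters successively so small that $F=\lim F_k$ lies in all these neighborhoods, and is as close to $F_0$ as we wish. Then $\dist(H_k,\C F)\to1$ and $\Rcal(H_k,F)\to0$. By \eqref{eq:lin}, $C(F)=\infty$, and so $\Ph_F=0$ by Theorem~\ref{thm:general}.

Iterating Lemma~\ref{lem:step}(b) gives
\[
\sigma_1(F_l,Q)\le\sigma_2(F_k,Q)+2^{-k}\qquad\text{for }l>k .
\]
The intervals in the definition of $\sigma_1$ are open, so by Fatou's lemma the same bound holds for $\sigma_1(F,Q)$. Each $F_k$ is non-flat at infinity by Lemma~\ref{lem:exp}. Letting first $Q\to\infty$ and then $k\to\infty$, we see that $F$ is non-flat at infinity. Lemma~\ref{lem:nonflat} completes the proof.
\end{proof}

\section{Appendix}

It remains to prove the two facts about the Fock space used in Corollary~\ref{cor:fock}. The first one bounds the doubling constant by the density of the zeros.

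\begin{proposition}\label{prop:zeros}
Every $F\ne0$ in the Fock space on $\C^n$ satisfies $\log M_F\le C(1+N_F)$, where $C$ depends only on $n$.
\end{proposition}
\begin{proof}
Assume $N_F<\infty$. Let $u=\log|F|$, fix a smooth radial probability density $\chi$ supported in $B(0,1/2)$, and put $v=u*\chi\ge u$. By the Poincar\'e--Lelong formula, $\Delta u$ is a constant multiple of the volume measure on the zero set. So $\Delta v$ and each of its derivatives is $O(N_F)$, uniformly on $\C^n$. The matrix $(\partial_{z_j}\partial_{\bar z_k}v)$ is positive semidefinite with trace $\Delta v/4$, hence also $O(N_F)$.

We claim that $Dv=O(N_F)$ for every real partial derivative $D$ of order three. Let $\mathcal E$ be the standard fundamental solution of $\Delta$ on $\R^{2n}$. Since $D\mathcal E=O(|z|^{-2n-1})$ at infinity, $D\mathcal E$ is the sum of a compactly supported distribution and an integrable function. Thus $b=D\mathcal E*\Delta v$ is $O(N_F)$, and $Dv-b$ is harmonic. With $\chi_t=t^{-2n}\chi(\cdot/t)$, the mean value property gives
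\[
Dv(a)=b(a)-(b*\chi_t)(a)+(v*D\chi_t)(a).
\]
The function $v$ is subharmonic and bounded above by a multiple of $1+|z|^2$, because $|F(z)|\le\norm F_2e^{|z|^2/2}$. Hence $\fint_{B(a,t)}|v|=O(t^2)$ as $t\to\infty$, for fixed $a$. The last term above therefore tends to $0$, which proves the claim.

By Taylor's formula, for each $a$ there is a holomorphic polynomial $q$ of degree at most two with $\re q(a)=v(a)$ and $v=\re q+O(N_F)$ on $B(a,1)$. So $u-\re q\le CN_F$ on $B(a,1)$. On the other hand, $((u-\re q)*\chi)(a)=0$, so the supremum of $u-\re q$ over $B(a,1/2)$ is nonnegative. Finally, $\sqrt w=|\omega_a|e^{-|z-a|^2/2}$, and $\log\omega_a$ is affine and can be added to $q$. Thus $\log M_F\le\frac12+CN_F$.
\end{proof}

The second fact shows that squeezed Gaussians attain the power $\Ch_F^{-1}$. The union bound in its proof is the rotation argument of Kindler and O'Donnell \cite{KO}.

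\begin{proposition}\label{prop:squeezed}
For $L\in\mathbb N$, let $\tau=\cos(\pi/(2L))$ and $F_L(z)=e^{\tau z^2/2}$. In the Fock space on $\C$,
\[
\Ch_{F_L}\ge\frac1{4L},\qquad C(F_L)\ge\frac{4L}\pi\ge\frac1\pi\,\Ch_{F_L}^{-1},\qquad\lim_{L\to\infty}\Ch_{F_L}=0 .
\]
\end{proposition}
\begin{proof}
Let $\nu$ be the Gaussian probability measure with density proportional to $e^{-(1-\tau)x^2-(1+\tau)y^2}$. Up to normalization, division by $F_L$ maps $L^2(\mu)$ unitarily onto $L^2(\nu)$. It maps $\Hcal$ onto the closure of the holomorphic polynomials. Indeed, the functions $z^kF_L$ span the Bargmann transform of the space of polynomial multiples of a Gaussian, which is dense in $L^2(\R)$.

We use the Wiener chaos decomposition of $L^2(\nu)$; see \cite{Jan}. The normalized Wick powers $p_k$ of $z$ are holomorphic polynomials of degree $k$, and $p_k$ lies in the $k$-th chaos. So they form an orthonormal basis of the image of $\Hcal$. Moreover,
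\[
\int p_k^2\dd\nu=\Bigl(\frac{\int z^2\dd\nu}{\int|z|^2\dd\nu}\Bigr)^k=\tau^k .
\]
Thus $\re p_k$ and $\im p_k$ are orthogonal, with squared norms $(1\pm\tau^k)/2$. If $\phi_k$ are the chaos components of $\one_S$, which are real, then $|\ip{\one_S,p_k}|^2\le\frac12(1+\tau^k)\norm{\phi_k}_{L^2(\nu)}^2$.

Let $Z,Z'$ be independent with law $\nu$, and put $Z_\vartheta=Z\cos\vartheta+Z'\sin\vartheta$. By Mehler's formula,
\[
\frac{\norm{K^\perp P_SF_L}_2^2}{\norm{F_L}_2^2}\ge\frac12\sum_k(1-\tau^k)\norm{\phi_k}_{L^2(\nu)}^2=\frac14\,\mathbb P\bigl(\one_S(Z_0)\ne\one_S(Z_{\pi/(2L)})\bigr).
\]
The $L$ pairs $(Z_{j\pi/(2L)},Z_{(j+1)\pi/(2L)})$, $0\le j<L$, have the same law, and they join $Z$ to $Z'$. So the last probability is at least $2\nu(S)\nu(S^c)/L\ge(\nu(S)\wedge\nu(S^c))/L$. This proves $\Ch_{F_L}\ge1/(4L)$.

The function $H=izF_L$ is orthogonal to $F_L$, and \eqref{eq:lin} gives
\[
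C(F_L)^2\ge\frac{\int|z|^2\dd\nu}{\int y^2\dd\nu}=\frac2{1-\tau}=\frac1{\sin^2(\pi/(4L))}\ge\Bigl(\frac{4L}\pi\Bigr)^2 .
\]
Since $N_{F_L}=0$, Theorem~\ref{thm:hol} and Proposition~\ref{prop:zeros} imply $\Ch_{F_L}\lesssim C(F_L)^{-1}\to0$.
\end{proof}

\end{document}
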